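# A Short Proof of the Constrained $L_p$ Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micchelli, Smith, Swetits, and Ward characterized the nonnegative function of least $L_p$ norm, $1<p<\infty$, that meets finitely many feasible moment conditions. We prove their theorem by two applications of Young's inequality and one unconstrained minimization in finite dimensions.

## 1. Introduction

Let $1<p<\infty$, and let $q$ be the conjugate index. Suppose that data are taken from a function whose $k$-th derivative is nonnegative and lies in $L_p$. Among all interpolants of the same kind, one seeks the one whose $k$-th derivative has least norm. Divided differences turn this into a case of the problem

$$\min\Big\{\|g\|_p:\ g\ge 0,\ \int g\psi_i\,d\mu=d_i,\ i=1,\dots,n\Big\},\tag{1.1}$$

where $\psi_1,\dots,\psi_n\in L_q(\mu)$. The main theorem of Micchelli, Smith, Swetits, and Ward [9, Theorem 2.3] concerns the case where the feasible set is nonempty and separable. It identifies the solution as the only feasible function of the form

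$$f=\Big(\sum_{j=1}^n\alpha_j\psi_j\Big)_+^{q-1}\chi_\Omega .\tag{1.2}$$

Here $\Omega$ is the smallest set outside which all feasible functions vanish. The difficulty is to show that the coefficients $\alpha_j$ exist.

Section 2 gives a self-contained proof of this theorem. Section 3 deduces the spline interpolation theorem of [9]. In Section 4 the same argument proves the version with mixed sign constraints, whose proof is left to the reader in [9], and removes the separability assumption.

Several proofs are already known. The original one minimizes $\int(\sum\alpha_j\psi_j)_+^q$ over a hyperplane. It obtains a minimizer by normalizing an unbounded minimizing sequence and reaching a contradiction. It then introduces a Lagrange multiplier, shows that the multiplier is nonzero, rescales, and treats linear dependence on $\Omega$ as a separate case. Borwein and Wolkowicz [2] derived the explicit solution from a duality theorem under a constraint qualification. Borwein and Lewis [1] treated constrained approximation by Fenchel duality and quasi relative interiors, and Lewis [7] used facial reduction when the qualification fails. Hilbert space theories, which cover $p=2$, are in [3], [4], and [10].

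The shortest route we know through these theories restricts the problem to $\Omega$ and shows that $\mathbf d$ is a relative interior point of the resulting cone of moment vectors. It then obtains a multiplier by separation or by a study of recession directions, and recovers $f$ from the multiplier. In our proof the one-line inequality (2.3) replaces the relative interior and multiplier arguments. No separation theorem, duality theorem, multiplier rule, or argument by contradiction is needed. Linear dependence is not a special case, and existence and uniqueness for (1.1) come out of the proof.

The ingredients have precedents. The functional we minimize is the usual dual objective; see [1], [5], and recently [11]. Checking optimality by Young's inequality is standard weak duality. The construction of $\Omega$ comes from [9] and is proved again here. The closest estimate to (2.3) that we know is due to Lorenz, Manns, and Meyer [8, Lemma 2.5], in quadratically regularized optimal transport. They also write the linear term of the dual as an integral against a feasible density, and they deduce coercivity in $L_1$ when $p=2$ and the density is bounded away from zero. Our observation is that, if the density is kept as a weight, such an estimate holds for every $p\in(1,\infty)$ with no lower bound, and settles the existence question in (1.2).

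The idea can be seen in one dimension. For $a>0$ the function

$$v\mapsto \tfrac1q v_+^q-av$$

tends to $+\infty$ in both directions: the first term grows on the right, and the second on the left. It therefore has a minimum, at which $v_+^{q-1}=a$. For $a=0$ the growth on the left is lost. We shall integrate this function with $a$ replaced by a feasible function that is positive on all of $\Omega$.

## 2. Nonnegative Functions of Least Norm

Let $(X,\mu)$ be a $\sigma$-finite measure space, $1<p<\infty$, and $1/p+1/q=1$. Functions are real valued, integrals are over $X$ with respect to $\mu$, and relations between functions or sets hold up to null sets. Fix $\psi_1,\dots,\psi_n\in L_q(\mu)$, not necessarily independent, and $\mathbf d\in\mathbb R^n$. Put

$$D=\Big\{g\in L_p(\mu):\int g\psi_i=d_i,\ i=1,\dots,n\Big\},\qquad K=\{g\in D: g\ge0\}.$$

Write $v_+=\max(v,0)$ and $v_-=(-v)_+$. We use Young's inequality in the form

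$$uv\le \tfrac1p u^p+\tfrac1q v_+^q\qquad(u\ge0,\ v\in\mathbb R),\tag{2.1}$$

with equality if and only if $u=v_+^{q-1}$. For $v\ge0$ this is the usual statement. For $v<0$ it follows from $uv\le0\le u^p/p$.

The first proposition contains the existence argument.

**Proposition 2.1.** *Let $0\le\hat g\in L_p(\mu)$, and let $S$ be a finite dimensional subspace of $L_q(\mu)$ on which $s\mapsto\int|s|\hat g$ is a norm. Then there is an $s\in S$ such that*

$$\int s_+^{q-1}\phi=\int\hat g\phi\qquad\text{for all }\phi\in S.\tag{2.2}$$

**Proof.** Consider the continuous function on $S$

$$J(s)=\tfrac1q\|s_+\|_q^q-\int s\hat g .$$

Since $|s|=2s_+-s$, inequality (2.1) with $u=2\hat g$ and $v=s_+$ gives

$$\int|s|\hat g=\int 2\hat g\,s_+-\int s\hat g\ \le\ \tfrac1p\|2\hat g\|_p^p+J(s).\tag{2.3}$$

The left side is a norm on the finite dimensional space $S$. Hence $J$ tends to $+\infty$ at infinity and attains its minimum at some $s$. For $\phi\in S$,

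$$0=\frac{d}{dt}J(s+t\phi)\Big|_{t=0}=\int s_+^{q-1}\phi-\int\hat g\phi .$$

We may differentiate under the integral because, for $|t|\le1$, the $t$-derivative of $\frac1q(s+t\phi)_+^q$ is bounded in modulus by $(|s|+|\phi|)^q\in L_1(\mu)$. ■

Next we recall how $\Omega$ is constructed.

**Proposition 2.2.** *If $K$ is nonempty and separable, there is a $\hat g\in K$ such that every $g\in K$ vanishes outside $\Omega:=\{\hat g>0\}$.*

**Proof.** Take a dense sequence $\{g_m\}$ in $K$ and weights $c_m>0$ with $\sum c_m=1$ and $\sum c_m\|g_m\|_p<\infty$. The series $\hat g=\sum c_mg_m$ converges in $L_p(\mu)$, so $\hat g$ is nonnegative and has the moments $d_i$. Since $0\le c_mg_m\le\hat g$, each $g_m$ vanishes outside $\Omega$, and so does every $L_p$ limit of these functions. ■

Because $\hat g$ itself belongs to $K$, the set $\Omega$ is the smallest one outside which all elements of $K$ vanish. It is thus independent of the choices made, and it is the set used in [9].

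**Theorem 2.3.** *Let $K$ be nonempty and separable. Then $K$ has a unique element of least norm. A function $f$ is this element if and only if $f\in D$ and*

$$f=\Big(\sum_{j=1}^n\alpha_j\psi_j\Big)_+^{q-1}\chi_\Omega\tag{2.4}$$

*for some real numbers $\alpha_1,\dots,\alpha_n$.*

**Proof.** Let $S=\operatorname{span}\{\psi_j\chi_\Omega\}$. The functions (2.4) are exactly the functions $s_+^{q-1}$ with $s\in S$, and they lie in $L_p(\mu)$ since $(q-1)p=q$. As $\hat g>0$ on $\Omega$, the integral $\int|s|\hat g$ is a norm on $S$. Proposition 2.1, with $\phi=\psi_i\chi_\Omega$, shows that one of these functions belongs to $D$.

Now let $f=s_+^{q-1}$, with $s=\sum\alpha_j\psi_j\chi_\Omega$, be any such function in $D$. Then $f\in K$. Every $g\in K$ vanishes outside $\Omega$, so $\int gs=\sum\alpha_jd_j=\int fs$. By (2.1) and its equality case,

$$\tfrac1p\|g\|_p^p\ \ge\ \int gs-\tfrac1q\|s_+\|_q^q\ =\ \int fs-\tfrac1q\|s_+\|_q^q\ =\ \tfrac1p\|f\|_p^p,\tag{2.5}$$

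with equality only if $g=f$. Thus $f$ is the unique element of least norm in $K$. ■

This completes the proof of the main theorem. Only two properties of $\Omega$ were used, so other sets can take its place.

**Corollary 2.4.** *Let $\hat g$ be any element of $K$, and let $\Gamma$ be a measurable set such that*

(a) *every $g\in K$ vanishes outside $\Gamma$;*

(b) *every linear combination of the $\psi_j$ that vanishes on $\{\hat g>0\}$ vanishes on $\Gamma$.*

*Then the conclusion of Theorem 2.3 holds with $\Gamma$ in place of $\Omega$, whether or not $K$ is separable.*

**Proof.** By (b), $\int|s|\hat g$ is a norm on $S=\operatorname{span}\{\psi_j\chi_\Gamma\}$. By (a), the preceding proof applies to this $S$ unchanged. ■

If the $\psi_j$ are independent on $\{\hat g>0\}$, we may take $\Gamma=X$, which gives [9, Proposition 2.1]. With $\hat g$ as in Proposition 2.2, we may take for $\Gamma$ the common zero set of a basis of the combinations that vanish on $\Omega$. This gives [9, Corollary 2.4].

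A variant of an example in [9] shows that $\Gamma=X$ is not always possible. On $[0,2]$ let $\psi_1=1$, $\psi_2(x)=(x-1)_+$, and $\mathbf d=(1,0)$. Then $\Omega=[0,1]$ and the solution is $\chi_{[0,1]}$, whereas $(\alpha_1\psi_1+\alpha_2\psi_2)_+^{q-1}$ is always continuous.

## 3. Spline Interpolation with a Sign Constraint

Let $1<p<\infty$, $n>k\ge1$, and $0\le t_1<\dots<t_n\le1$. Let $h$ belong to the Sobolev space $L_p^k[0,1]$, with $h^{(k)}\ge0$. Call $u\in L_p^k[0,1]$ *admissible* if $u^{(k)}\ge0$ and $u(t_i)=h(t_i)$ for all $i$.

We use the following standard facts about B-splines [12, Chapter 4]. There are functions $M_1,\dots,M_{n-k}$ that represent the divided differences:

$$u[t_j,\dots,t_{j+k}]=\int_0^1u^{(k)}M_j,\qquad u\in L_p^k[0,1].$$

Each $M_j$ is positive on $(t_j,t_{j+k})$ and zero outside $[t_j,t_{j+k}]$. On each interval $(t_i,t_{i+1})$, those $M_j$ that do not vanish identically are linearly independent polynomials. Set

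$$d_j=h[t_j,\dots,t_{j+k}],\qquad \Gamma=[0,1]\setminus\bigcup_{j:\,d_j=0}(t_j,t_{j+k}).$$

**Theorem 3.1** ([9, Theorem 3.1]). *Exactly one admissible function minimizes $\|u^{(k)}\|_p$. It is the only admissible function for which*

$$u^{(k)}=\Big(\sum_{j=1}^{n-k}\alpha_jM_j\Big)_+^{q-1}\chi_\Gamma$$

*with real coefficients $\alpha_j$.*

**Proof.** Form $K$ with $\psi_j=M_j$. Each $g\in K$ has exactly one $k$-fold primitive that agrees with $h$ at $t_1,\dots,t_k$. The moment conditions then force agreement at $t_{k+1},\dots,t_n$ in turn. Hence $u\mapsto u^{(k)}$ maps the admissible functions bijectively onto $K$.

We apply Corollary 2.4 with $\hat g=h^{(k)}$. If $d_j=0$, every $g\in K$ vanishes on $(t_j,t_{j+k})$, which proves (a). For (b), suppose that $r=\sum\beta_jM_j$ vanishes on $\{\hat g>0\}$. If $d_j>0$, this set meets some interval $(t_i,t_{i+1})\subset(t_j,t_{j+k})$ in positive measure. On that interval $r$ is a polynomial, so it is identically zero there, and $\beta_j=0$ by local independence. Thus $r$ involves only those $M_j$ with $d_j=0$, and it vanishes on $\Gamma$. ■

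## 4. Extension to Mixed Sign Constraints

Keep the $\sigma$-finite space $(X,\mu)$, the exponent $1<p<\infty$, and the set $D$ of Section 2. Partition $X$ into measurable sets $\Omega_1,\Omega_2,\Omega_3$, and now let

$$K=\{g\in D:\ g\ge0\text{ on }\Omega_1,\ g\le0\text{ on }\Omega_2\}.$$

Assume that $K$ is nonempty.

The classical exhaustion argument (compare Halmos and Savage [6]) replaces separability. Choose a finite measure $\nu$ with the same null sets as $\mu$. The sets $\bigcup_m\{g_m\ne0\}$, where $\{g_m\}$ is a sequence in $K$, form a family closed under countable unions. One of them, $\Omega$, therefore has largest $\nu$-measure. Adjoining a further $g\in K$ to its sequence cannot increase this measure, so $g$ vanishes outside $\Omega$. Thus $\Omega$ is again the smallest set outside which all elements of $K$ vanish.

From this sequence form $\hat g=\sum c_mg_m\in K$, with weights as in Proposition 2.2. There is no cancellation on $\Omega_1\cup\Omega_2$, so $\hat g\neq0$ almost everywhere on $\Omega\setminus\Omega_3$.

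**Theorem 4.1** (compare [9, Theorem 4.1]). *If $K$ is nonempty, it has a unique element of least norm. A function $f$ is this element if and only if $f\in D$ and*

$$f=\big[r_+^{q-1}\chi_{\Omega_1}-r_-^{q-1}\chi_{\Omega_2}\big]\chi_\Omega+|r|^{q-1}(\operatorname{sgn}r)\chi_{\Omega_3}\tag{4.1}$$

*for some $r=\sum_{j=1}^n\alpha_j\psi_j$.*

**Proof.** Let $Ps$ equal $s_+$ on $\Omega_1$, $-s_-$ on $\Omega_2$, and $s$ on $\Omega_3$. Put $F(s)=|Ps|^{q-1}\operatorname{sgn}(Ps)$ and $S=\operatorname{span}\{\psi_j\chi_{\Omega\cup\Omega_3}\}$. The functions (4.1) are exactly the $F(s)$ with $s\in S$.

Choose $w\in L_p(\mu)$ equal to $|\hat g|$ on $\Omega_1\cup\Omega_2$ and strictly positive on $\Omega_3$, as $\sigma$-finiteness allows. Then $\int|s|w$ is a norm on $S$. On each of the three sets we have

$$|s|w+s\hat g\le(w+|\hat g|)\,|Ps|,$$

with equality on the first two. Young's inequality therefore gives

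$$\int|s|w\le\tfrac1p\big\|w+|\hat g|\big\|_p^p+J(s),\qquad\text{where } J(s)=\tfrac1q\|Ps\|_q^q-\int s\hat g .$$

So the continuous function $J$ attains its minimum on $S$ at some $s$. Differentiating as in Proposition 2.1, with the same majorant, gives $\int F(s)\phi=\int\hat g\phi$ for all $\phi\in S$. Both $F(s)$ and $\hat g$ vanish outside $\Omega\cup\Omega_3$, so $F(s)\in D$.

Now let $f=F(s)$, with $s\in S$, be any such function in $D$. It has the required signs, so $f\in K$. For $g\in K$ we have $\int gs=\int fs$, and Young's inequality on each of the three sets gives

$$gs\le\tfrac1p|g|^p+\tfrac1q|Ps|^q,$$

with equality exactly where $g=F(s)$. Integrating as in (2.5), we obtain $\|g\|_p\ge\|f\|_p$, with equality only if $g=f$. ■

The case $\Omega_1=X$ shows that Theorem 2.3 holds for every nonempty $K$, separable or not, with $\Omega$ defined as in this section.
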